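# Wobbling the Wheel against a Bayesian Gambler

Claude

*Autonomous unpublished manuscript*

Key words and phrases: Roulette, Kelly betting, house edge, Bayes strategy, Dirichlet prior, regret, sufficientness postulate.

**Abstract**

We ask whether a gaffed roulette wheel can exploit a Bayesian gambler's prior. The wheel has $K$ cells, equal integer payoffs and a house edge. With a Dirichlet prior, the gambler's log capital is within $O(\ln n)$ of that of the best constant strategy on every sequence of $n$ spins. Adding one atom to the prior, at a favorable or break-even wheel, raises the worst-case regret to order $\sqrt{n\ln n}$. If the conditional cell probabilities must stay within a small chi-square distance $\eta$ of the atom, the sharp almost sure constant is $(\eta/2)\sqrt{K-1}$. A prior whose density relative to a Dirichlet law is bounded away from zero and Hölder of order $\beta\in(0,1)$ has regret $O(n^{(1-\beta)/2})$, and this is also sharp. At fair odds all these priors have logarithmic regret. Finally, a property of the order of the spins characterizes the Dirichlet priors among priors of full support.

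## 1 Introduction and Notation.

Suppose a gambler puts a prior on the cell probabilities of a roulette wheel and bets to maximize expected log capital. She then uses the strategy of Kelly (1956) at her posterior mean. Klotz [10] derives this for Dirichlet priors and proves that it attains the optimal growth rate on a fixed wheel. He recommends these priors as natural and convenient, and he warns in passing against gaffed wheels. We connect the two remarks by asking whether a gaffed wheel can exploit the choice of prior.

Earlier work suggests that the prior hardly matters. At fair odds the Bayes strategy is a universal portfolio in the sense of Cover and Ordentlich (1996); see also Despons, Peliti and Lacoste (2022). Any prior that dominates a multiple of a Dirichlet law then has logarithmic regret on every sequence. With a house edge and a fixed wheel, the bound of Barron and Cover (1988) still gives such a prior a logarithmic expected shortfall.

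For individual sequences and other losses, Kleinberg et al. (2023), Luo, Senapati and Sharan (2024) and Frongillo et al. (2026) design forecasts that serve many decision problems at once. In particular, Luo et al. prove logarithmic regret for empirical frequencies under Lipschitz proper losses. Grünwald and Langford (2007) show that Bayes rules can fail in misspecified classification. We know of no earlier sharp rates for the Bayes gambler with a general prior on a varying wheel. Our lower bounds extract a net gain from a slow cycle, an idea familiar from stochastic pumps (Sinitsyn and Nemenman (2007)).

Let each of the $K$ cells pay $M$ to 1, and put $m=M+1$. Throughout, $m$ is an integer with $2\le m<K$. American roulette has $K=38$ and $m=36$. The $t$th outcome is a coordinate vector $X_t\in\{e_1,\ldots,e_K\}$, and $S_t=X_1+\cdots+X_t$. A strategy $\gamma$ keeps the fraction $\gamma_0\ge0$ of the capital and bets $\gamma_k\ge 0$ on cell $k$, where $\sum_{k=0}^K\gamma_k=1$. Its *return* on cell $k$ is $\gamma_0+m\gamma_k$.

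Priors are probability measures on the open simplex, and $\mathcal D_\alpha$ is the Dirichlet law. For a vector $s$ write $s_+=\sum_k s_k$, $s(A)=\sum_{k\in A}s_k$ and $q^s=\prod_k q_k^{s_k}$. The marginal likelihood and posterior mean for a prior $\pi$ are
$$\Lambda_\pi(s)=\int q^s\,d\pi(q),\qquad \hat p^{\pi}_k(s)=\Lambda_\pi(s+e_k)/\Lambda_\pi(s).$$
On spin $t+1$ the Bayes gambler uses Kelly's strategy for $\hat p^\pi(S_t)$. Her capital is $C_n^\pi$, with $C_0^\pi=1$, and her *regret* is
$$R_n^\pi=\Phi(S_n)-\ln C_n^\pi,\qquad \Phi(s)=\max_\gamma\sum_k s_k\ln(\gamma_0+m\gamma_k).$$
We use the index $\alpha$ when $\pi=\mathcal D_\alpha$. At fair odds ($m=K$) her capital would be $K^n\Lambda_\pi(S_n)$, and her regret would be $d_\pi(S_n)$, where
$$d_\pi(s)=\ln\big(\sup_q q^s/\Lambda_\pi(s)\big).$$
It is standard that $\max_{s_+\le n}d_\alpha(s)=O(\ln n)$.

The house edge changes matters because some cells are always left unbacked. Hits on those cells all cost the gambler the same amount, but they move her posterior in different ways. Sections 2 and 3 bound the effect from above. Sections 4 to 6 construct wheels that attain the bounds, the main result being Theorem 2. Section 7 characterizes the Dirichlet priors.

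## 2 The Kelly Strategy and the Dirichlet Prior.

We need Kelly's solution in a form suited to perturbation. For $s\in(0,\infty)^K$, the concave function $x\mapsto\sum_k\min(s_k,x)-mx$ has a unique positive root $\tau(s)$, because $K>m$.

For every set $A$ of cells, $m\tau\le |A|\tau+s(A^c)$. Equality holds for $A=\{k:s_k\ge\tau\}$. This set cannot contain all the cells, since $K\neq m$, so the equality shows that it has fewer than $m$ elements. Therefore
$$\tau(s)=\min_{|A|<m}\frac{s(A^c)}{m-|A|}.\tag{1}$$
Put $B_k(s)=\max(s_k,\tau(s))$. Each $B_k$ is nondecreasing and positively homogeneous. The convex cones
$$Q_A=\Big\{s>0:\ s_k\ge \frac{s(A^c)}{m-|A|}\ge s_j\ \text{ for all }k\in A,\ j\notin A\Big\},\qquad |A|<m,$$
cover $(0,\infty)^K$. On $Q_A$,
$$B_k(s)=s_k\quad(k\in A),\qquad B_k(s)=\frac{s(A^c)}{m-|A|}\quad(k\notin A).\tag{2}$$

Kelly's strategy for a probability vector $p$ is $\gamma_0=m\tau(p)$, $\gamma_k=(p_k-\tau(p))^+$, with returns $mB_k(p)$. Indeed, the numbers $p_k/(mB_k(p))$ sum to one and are at most $1/m$. Any competing returns $b_k$ therefore satisfy $\sum_k p_kb_k/(mB_k(p))\le1$, and Jensen's inequality gives optimality.

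The *backed set* is $\{k:p_k>\tau(p)\}$. We call $p$ favorable, break-even or unfavorable according as $\max_kp_k$ is greater than, equal to or less than $1/m$.

The first lemma is the usual be-the-leader argument (compare Luo et al. (2024)).

**Lemma 1** *Uniformly over all sequences of spins, $0\le R_n^\alpha=O(\ln n)$.*

Proof. Let $g_k(s)=\ln(mB_k(s)/s_+)$. Then $\Phi(s')\ge\sum_k s'_kg_k(s)$, with equality at $s'=s$. Also $s+e_k\le(1+1/s_k)s$ coordinatewise. Hence
$$g_k(s)\le\Phi(s+e_k)-\Phi(s)\le g_k(s+e_k)\le g_k(s)+\ln(1+1/s_k).$$
Summing along $s=\alpha+S_t$ gives
$$0\le\Phi(\alpha+S_n)-\Phi(\alpha)-\ln C_n^\alpha\le\sum_k\ln(1+S_{nk}/\alpha_k).$$
Finally,
$$\Phi(S_n)-1-\alpha_+\ln(n+1)\le\Phi(\alpha+S_n)\le\Phi(\alpha)+\Phi(S_n).$$
The right inequality is subadditivity. For the left, use the best strategy for $S_n$ on a fraction $n/(n+1)$ of the capital and keep the rest. ∎

## 3 Upper Bounds for Other Priors.

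We compare a general prior with a Dirichlet prior one spin at a time.

**Lemma 2** *For any prior and any count vector $s$ with $s_+=t\ge1$,*
$$\Big|\sqrt{t\,\hat p_k^\pi(s)}-\sqrt{s_k}\Big|\le\sqrt{d_\pi(s)}.$$

Proof. Squared Hellinger distance is at most Kullback–Leibler divergence, so
$$(\sqrt{tq_k}-\sqrt{s_k})^2\le\ln\big(\sup_{q'}q'^{\,s}/q^s\big).$$
The posterior expectation of the right side is $d_\pi(s)$ minus the divergence of the posterior from the prior, so it is at most $d_\pi(s)$. Now apply the triangle inequality in $L^2$ of the posterior. ∎

**Lemma 3** *Let $s,s'>0$ satisfy $|\sqrt{s'_j}-\sqrt{s_j}|\le D$ for all $j$. If $s_k\ge4KD^2$, then*
$$|\ln B_k(s')-\ln B_k(s)|\le4D\sqrt{K/s_k}.$$

Proof. The quantity $\sqrt{s(A^c)}$ is the Euclidean norm of $(\sqrt{s_j})_{j\notin A}$. By (1), therefore, $|\sqrt{B_k(s')}-\sqrt{B_k(s)}|\le D\sqrt K$. Use $B_k(s)\ge s_k$ and $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$. ∎

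**Theorem 1** *The following bounds are uniform over all sequences of spins.*

*(a) For any prior, put $d_n=\ln(en)+\max_{s_+\le n}d_\pi(s)$. Then*
$$|R_n^\pi|=O\big(\sqrt{nd_n}+d_n^2\big).$$
*In particular, $|R_n^\pi|=O(\sqrt{n\ln n})$ if $\pi\ge c\,\mathcal D_\alpha$ for some $c>0$.*

*(b) Suppose $d\pi=f\,d\mathcal D_\alpha$, where $f$ is bounded away from zero and Hölder of order $\beta\in(0,1]$. Then $|R_n^\pi|=O(n^{(1-\beta)/2})$ if $\beta<1$, and $|R_n^\pi|=O(\ln n)$ if $\beta=1$.*

Proof. By Lemma 1 it suffices to bound $|\ln C_n^\pi-\ln C_n^\alpha|$. At time $t<n$ put $N=\alpha_++t$, $s=\alpha+S_t$ and $s'=N\hat p^\pi(S_t)$. If cell $k$ is hit next, the two log returns differ by $\ln B_k(s')-\ln B_k(s)$.

(a) Fix any $\alpha$. By Lemma 2 we may take $D=\sqrt{d_n}+2\sqrt{\alpha_+}$. Each hit on cell $k$ raises $s_k$ by one. By Lemma 3, the spins with $s_k\ge4KD^2$ contribute
$$O\Big(D\sum_k\sum_{j<n}(\alpha_k+j)^{-1/2}\Big)=O(\sqrt{nd_n}).$$
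There are $O(d_n)$ other spins. On each of them the return lies between $m\hat p_k$ and $m$. Since $\sup_q q^{S_t+e_k}\ge\sup_q q^{S_t}/(e(t+1))$, we have $\hat p_k^\pi\ge e^{-d_n}$, while $\hat p^\alpha_k\ge\alpha_k/N$. These spins therefore contribute $O(d_n^2)$.

(b) With moments taken under $\mathcal D_s$,
$$s'_j-s_j=N\,\mathrm{Cov}(q_j,f(q))/Ef(q).$$
We have $\mathrm{Var}\,q_j\le s_j/N^2$, and the Hölder condition gives $\mathrm{Var}\,f(q)=O(N^{-\beta})$. Thus $|s_j'-s_j|=O(\sqrt{s_j}\,N^{-\beta/2})$, and we may take $D=O(N^{-\beta/2})$. After a bounded number of spins Lemma 3 always applies. It bounds the difference of log returns by $O(s_k^{-(1+\beta)/2})$. Sum over the hits on each cell. ∎

## 4 A Wobbling Wheel.

Fix $p$ in the open simplex. On $\mathcal T=\{z:\sum_k z_k=0\}$ use the chi-square inner product $\langle y,z\rangle=\sum_k y_kz_k/p_k$, with norm $\|\cdot\|$. Note that $\langle z,e_k-p\rangle=z_k/p_k$.

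Let $\Pi_A$ be the orthogonal projection given by
$$(\Pi_Az)_k=z_k\quad(k\in A),\qquad(\Pi_Az)_k=p_k\,z(A^c)/p(A^c)\quad(k\notin A).$$
Put $\Pi z=\Pi_Az$ whenever $p+\epsilon z\in Q_A$ for all small $\epsilon>0$. Such an $A$ also has $p\in Q_A$. So (2) gives, for all sufficiently small $z$,
$$B_k(p+z)/B_k(p)=1+\langle\Pi z,e_k-p\rangle.\tag{3}$$
This shows that $\Pi$ is well defined and continuous. It is also positively homogeneous and piecewise linear.

The function $h(z)=\|\Pi z\|^2/2$ has gradient $\Pi z$ on each piece. Hence it is continuously differentiable with Lipschitz gradient $\Pi$. Since each $\Pi_A$ is an orthogonal projection,
$$\|\Pi z-z/2\|=\|z\|/2.\tag{4}$$

For the rest of this section let $p$ be favorable or break-even, and let $A=\{k:p_k\ge\tau(p)\}$. Then $1\le|A|\le m-1\le K-2$, so there are two cells $i,j\notin A$. Define unit vectors $a$ and $b$ as follows:

- $a$ is a positive multiple of the vector with entries $p_k/p(A)$ on $A$ and $-p_k/p(A^c)$ off $A$;
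- $b$ is a positive multiple of $e_i-e_j$.

Then $\Pi_Aa=a$ and $\Pi_Ab=0$, so $a\perp b$. If $z=ua+vb$ with $u>0$, the inequalities defining $Q_A$ are strict at $p+\epsilon z$ for small $\epsilon>0$, and the same holds for all directions near $z$. Thus $\Pi=\Pi_A$ near such $z$, and $h(z)=u^2/2$.

Take $0<r_1<r_2$ and $0<\theta_1<\theta_2<\pi/2$. Let $\Gamma$ be the boundary of the polar rectangle
$$\{r(a\cos\theta+b\sin\theta):\ r_1\le r\le r_2,\ \theta_1\le\theta\le\theta_2\},$$
parametrized periodically by arc length, with period $\ell$. We call $\Gamma$ *forward* if it runs along the inner arc from $\theta_2$ to $\theta_1$. Put $\kappa=\cos^2\theta_1-\cos^2\theta_2$.

Let $0<\nu<\eta\le\min_k\sqrt{p_k}$. Let the scale $\rho_t$ be either $\sqrt{(K-1)t\ln t}$ or $L\sqrt t$, with $L$ constant. Define
$$\varphi_t=\sum_{l=2}^t\nu/\rho_l,\qquad Y_t=\rho_t\Gamma(\varphi_t).$$
Then $\|Y_t-Y_{t-1}\|\le\nu+o(1)$, which is at most $\eta$ for $t$ beyond some $t_0$. Put
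$$q_t=p+Y_t-Y_{t-1}\quad(t>t_0),\qquad q_t=p\quad(t\le t_0).\tag{5}$$
These are probability vectors, because $|z_k|\le\sqrt{p_k}\,\|z\|$.

Say that a sequence of spins *follows* $\Gamma$ if $S_t-tp=Y_t+o(\rho_t)$. For the first scale, independent spins with laws $q_t$ follow $\Gamma$ almost surely, since $S_t-\sum_{l\le t}q_l=O(\sqrt{t\ln\ln t})$.

For either scale there is also a deterministic sequence that follows $\Gamma$. At time $t$, choose the cell with the largest deficit $\sum_{l\le t}q_{lk}-S_{t-1,k}$. After each choice the deficits exceed $-1$ and sum to zero, so they stay bounded.

**Lemma 4** *Let $V$ be an $\ell$-periodic function into $\mathcal T$, of bounded variation over a period. Let $\varepsilon_t$ be $\rho_t/t$, or $t^{-(1+\beta)/2}$ with $0<\beta<1$. If the spins follow $\Gamma$, then*
$$\sum_{t<n}\varepsilon_t\langle V(\varphi_t),X_{t+1}-p\rangle=\Big(\frac\nu\ell\int_0^\ell\langle V,\Gamma'\rangle\,d\varphi+o(1)\Big)\sum_{t<n}\varepsilon_t.$$

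Proof. A lap of $\Gamma$ starting at time $T$ takes $(1+o(1))\ell\rho_T/\nu=o(T)$ spins. During it, $\rho_t$ and $\varepsilon_t$ are constant up to a factor $1+o(1)$.

Consider the sum of $\langle V(\varphi_t),X_{t+1}-p\rangle$ over the lap. Summation by parts replaces $X_{t+1}-p$ by $Y_{t+1}-Y_t$ at a cost of $o(\rho_T)$, since $V$ has bounded variation. Moreover,
$$Y_{t+1}-Y_t=\rho_T\big(\Gamma(\varphi_{t+1})-\Gamma(\varphi_t)\big)+o(1).$$
What remains is $\rho_T$ times a Riemann–Stieltjes sum for the integral. Add over the laps. An unfinished lap contributes $O(\varepsilon_n\rho_n)=o(\sum_{t<n}\varepsilon_t)$. ∎

## 5 A Prior with One Atom.

Suppose the gambler gives some weight to a particular wheel $p$ in the open simplex:
$$\pi=(1-\lambda)\mathcal D_\alpha+\lambda\delta_p,\qquad0<\lambda<1.\tag{6}$$
Put
$$N_t=\alpha_++t,\qquad y_t=\alpha+S_t-N_tp,\qquad\rho_t=\sqrt{(K-1)t\ln t},\qquad z_t=y_t/\rho_t.$$
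If $w_t$ is the posterior weight of the atom, then
$$\hat p^\alpha(S_t)=p+y_t/N_t,\qquad\hat p^\pi(S_t)=p+(1-w_t)y_t/N_t.$$
Writing $\mathrm{KL}$ for Kullback–Leibler divergence, the posterior odds on the atom are
$$\frac{w_t}{1-w_t}=\frac\lambda{1-\lambda}\exp\{d_\alpha(S_t)-t\,\mathrm{KL}(S_t/t\,\|\,p)\}.$$
By Pinsker's inequality there is a constant $c_1>2$ such that, for large $t$,
$$w_t\le t^{-3}\quad\text{if }\|z_t\|>c_1.\tag{7}$$
When $\|z_t\|\le c_1$, Stirling's formula gives $d_\alpha(S_t)=\frac{K-1}2\ln t+O(1)$. Taylor's formula gives $t\,\mathrm{KL}=\|y_t\|^2/(2t)+o(1)$. Hence, uniformly in that range,
$$\ln\frac{w_t}{1-w_t}=\frac{K-1}2\,(1-\|z_t\|^2)\ln t+O(1).\tag{8}$$
So the gambler believes in the atom inside the unit ball and discards it outside.

**Lemma 5** *Uniformly over all sequences of spins,*
$$R_n^\pi=\sum_{t<n}\frac{w_t}{N_t}\langle\Pi y_t,X_{t+1}-p\rangle+O(\ln^2n),\tag{9}$$
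$$\sum_{t<n}\frac{w_t}{N_t}\langle y_t,X_{t+1}-p\rangle=O(\ln^2n).\tag{10}$$

Proof. Take $t$ large and put $x=\langle\Pi y_t,X_{t+1}-p\rangle/N_t$. Suppose first that $\|z_t\|\le c_1$. Then $x=O(\sqrt{\ln t/t})$, and by (3) the log returns for $\mathcal D_\alpha$ and $\pi$ differ by
$$\ln\frac{1+x}{1+(1-w_t)x}=w_tx+O(\ln t/t).$$
Suppose next that $\|z_t\|>c_1$. By (7), and because $\hat p^\alpha_k\ge\alpha_k/N_t$, every ratio $\hat p^\pi_k/\hat p_k^\alpha$ is $1+O(t^{-2})$. The same then holds for the ratio of returns, by monotonicity and homogeneity of $B_k$. Also $w_tx=O(t^{-3})$. Summing and using Lemma 1 gives (9).

Now repeat the calculation with $\hat p_k$ in place of the return, and hence with the identity in place of $\Pi$. It shows that the sum in (10) equals $\ln(\Lambda_\alpha(S_n)/\Lambda_\pi(S_n))+O(\ln^2n)$. This logarithm is $O(\ln n)$, since
$$1-\lambda\le\Lambda_\pi/\Lambda_\alpha\le e^{d_\alpha}.\qquad∎$$

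The next lemma supplies the potential for the upper bound. Put $H(z)=h(z)-\|z\|^2/4$, so that $\nabla H(z)=\Pi z-z/2$.

**Lemma 6** *For each $\delta\in(0,1)$ there is a bounded function $F$ on $\mathcal T$ with Lipschitz gradient such that $F=H$ on $\{\|z\|\le1+\delta\}$, $\langle\nabla F(z),z\rangle$ is bounded, and $\|\nabla F\|\le(1+2\delta)/2$.*

Proof. Let $\psi(r)=r^2$ for $r\le1+\delta$. Let $\psi'$ fall linearly to zero on $[1+\delta,1+2\delta]$ and vanish afterwards. Then $\psi'(r)/2$ and $\psi(r)/r$ both lie in $[0,1+2\delta]$. For unit vectors $e$ define $F(re)=\psi(r)H(e)$.

Since $H$ is homogeneous of degree two, $\nabla H(e)=2H(e)e+G(e)$ with $G(e)\perp e$. By (4), $4H(e)^2+\|G(e)\|^2=1/4$. All the assertions now follow from
$$\nabla F(re)=\frac{\psi'(r)}2\,2H(e)e+\frac{\psi(r)}r\,G(e).\qquad∎$$

A *gaff of size $\eta$* is any law for the spins under which the conditional law $q_t$ of $X_t$, given the past, always satisfies $\|q_t-p\|\le\eta$.

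**Theorem 2** *Let $\pi$ be the prior (6).*

*(a) If $p$ is unfavorable, then $|R_n^\pi|=O(\ln n)$ uniformly over all sequences.*

*(b) Let $p$ be favorable or break-even, and let $0<\eta\le\min_k\sqrt{p_k}$. Under every gaff of size $\eta$, almost surely,*
$$\limsup_{n\to\infty}\frac{|R_n^\pi|}{\sqrt{n\ln n}}\le\frac\eta2\sqrt{K-1}.$$
*The constant is sharp for both signs. For every $\epsilon>0$ and either sign, there is a gaff of size $\eta$ with independent spins such that, almost surely, $S_n/n\to p$ and $R_n^\pi/\sqrt{n\ln n}$ tends to a constant of that sign with absolute value above $\frac\eta2\sqrt{K-1}-\epsilon$.*

*(c) If $p$ is favorable or break-even, then $\max R_n^\pi$ and $-\min R_n^\pi$, taken over all sequences of $n$ spins, are both of exact order $\sqrt{n\ln n}$.*

Proof. (a) For large $t$, neither gambler bets when $\|z_t\|\le c_1$. Otherwise their log returns differ by $O(t^{-2})$, as in Lemma 5. Apply Lemma 1.

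(b) Put $\varepsilon_t=\rho_t/t$, so that
$$\Sigma_n:=\sum_{2\le t<n}\varepsilon_t\sim2\sqrt{(K-1)n\ln n}.$$
Subtract half of (10) from (9). The gradients of $H$ and $F$ agree on $\|z\|\le1+\delta$, and by (7) and (8) the terms with $\|z_t\|>1+\delta$ are $o(\varepsilon_t)$. Hence
$$R_n^\pi=\sum_{2\le t<n}\varepsilon_tw_t\langle\nabla F(z_t),X_{t+1}-p\rangle+o(\Sigma_n).\tag{11}$$

Let $U_t=(\rho_t^2/t)F(y_t/\rho_t)$, which is $O(\ln t)$. We have $y_{t+1}-y_t=X_{t+1}-p$. The Lipschitz gradient controls the change in $y_t$, and the boundedness of $F$ and $\langle\nabla F(z),z\rangle$ controls the change in $t$. This gives
$$U_{t+1}-U_t=\varepsilon_t\langle\nabla F(z_t),X_{t+1}-p\rangle+O(\ln t/t).$$
So the sum in (11), with $w_t$ replaced by $1$, is $O(\ln^2n)$. We may therefore replace $w_t$ in (11) by $w_t-\frac12$.

We may also replace $X_{t+1}$ by $q_{t+1}$. The difference is a martingale with increments $O(\varepsilon_t)$, and $\sum_t\varepsilon_t^2/(t\ln t)<\infty$. By martingale convergence and Kronecker's lemma it is $o(\Sigma_n)$ almost surely. Thus
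$$|R_n^\pi|\le\frac12\cdot\frac{1+2\delta}2\cdot\eta\,\Sigma_n+o(\Sigma_n).$$
Letting $\delta\to0$ proves the upper bound.

For sharpness, take $\delta$ small and let $\Gamma$ be the forward curve with
$$r_1=1-\delta^2,\quad r_2=1+\delta^2,\quad\theta_1=\frac\pi4-\delta,\quad\theta_2=\frac\pi4+\delta.$$
Then $\ell=4\delta(1+\delta)$ and $\kappa=\sin2\delta$. Use independent spins with the laws (5). Almost surely $z_t=\Gamma(\varphi_t)+o(1)$, and so $S_n/n\to p$.

Put $V=1\{\|\Gamma\|<1\}\,\Pi\Gamma$. For any $\zeta>0$, equation (8) gives $w_t\Pi z_t-V(\varphi_t)\to0$ along the times at which $\big|\|\Gamma(\varphi_t)\|-1\big|\ge\zeta$. The remaining times form a fraction $O(\zeta)$ of each lap, and on them the difference is bounded. Hence (9) becomes
$$R_n^\pi=\sum_{2\le t<n}\varepsilon_t\langle V(\varphi_t),X_{t+1}-p\rangle+o(\Sigma_n).$$

The curve enters the unit ball at angle $\theta_2$ and leaves it at angle $\theta_1$. The integral in Lemma 4 is the change in $h$ between these two points, namely $\kappa/2$. Therefore
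$$\frac{R_n^\pi}{\sqrt{n\ln n}}\to\nu\sqrt{K-1}\;\frac{\sin2\delta}{4\delta(1+\delta)}\quad\text{almost surely.}$$
This approaches $\frac\eta2\sqrt{K-1}$ as $\delta\to0$ and $\nu\to\eta$. Reversing $\Gamma$ reverses the sign.

(c) Combine part (b) with Theorem 1(a). ∎

## 6 A Prior with a Cusp.

An atom is not needed for polynomial regret. One point at which the density is not Lipschitz can be enough.

**Theorem 3** *Let $p$ be favorable or break-even, and let $0<\beta<1$. Let $\pi$ have density proportional to $1+\|q-p\|^\beta$ with respect to $\mathcal D_\alpha$. There are a constant $c>0$ and two infinite sequences of spins, each with $S_n/n\to p$, such that for all large $n$*
$$R_n^\pi\ge c\,n^{(1-\beta)/2}\ \text{ on the first},\qquad R_n^\pi\le-c\,n^{(1-\beta)/2}\ \text{ on the second}.$$
*Thus Theorem 1(b) is sharp for every $\beta\in(0,1)$.*

Proof. Fix a forward curve $\Gamma$ and a speed $\nu$. Take $\rho_t=L\sqrt t$ and a deterministic sequence that follows $\Gamma$. Writing $\Gamma$ for $\Gamma(\varphi_t)$, we have
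$$\xi:=\hat p^\alpha(S_t)-p=Lt^{-1/2}(\Gamma+o(1)).$$
For all $x\in\mathcal T$,
$$\|\xi+x\|^\beta=\|\xi\|^\beta+\beta\|\xi\|^{\beta-2}\langle\xi,x\rangle+O(\|\xi\|^{\beta-2}\|x\|^2).$$
For $\|x\|\le\|\xi\|/2$ this is Taylor's formula. For larger $x$, every term is of the order of the error.

Let $p+\xi+x$ have the law $\mathcal D_{\alpha+S_t}$. The Dirichlet moment formulas give
$$Ex=0,\qquad E\|x\|^3=O(t^{-3/2}),\qquad E[x\langle\xi,x\rangle]=\frac{\xi+O(\|\xi\|^2)}{\alpha_++t+1}.$$
Since $E\|\xi+x\|^\beta\to0$, it follows that
$$\hat p^\pi-\hat p^\alpha=\frac{E[x\|\xi+x\|^\beta]}{1+E\|\xi+x\|^\beta}=L^{\beta-1}t^{-(1+\beta)/2}\Big(\beta\|\Gamma\|^{\beta-2}\Gamma+O(1/L)+o(1)\Big).\tag{12}$$
The constant in $O(1/L)$ does not depend on $L$.

The difference (12) is $o(t^{-1/2})$. So both posterior means lie in $Q_A$ for large $t$, with $A$ as in Section 4. By (3), the log return for $\pi$ minus that for $\mathcal D_\alpha$ is
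$$\langle\Pi_A(\hat p^\pi-\hat p^\alpha),X_{t+1}-p\rangle+o(t^{-(1+\beta)/2}).$$
Lemma 4 now gives
$$\ln C_n^\pi-\ln C_n^\alpha=L^{\beta-1}\Big(\frac{\nu J}\ell+O(1/L)+o(1)\Big)\sum_{1\le t<n}t^{-(1+\beta)/2},$$
where $J=\oint_\Gamma\beta\|z\|^{\beta-2}\,dh(z)$.

The two arcs contribute $-\beta\kappa(r_2^\beta-r_1^\beta)/2$ to $J$. The two radial sides contribute $\kappa(r_2^\beta-r_1^\beta)$. Hence
$$J=\kappa(1-\beta/2)(r_2^\beta-r_1^\beta)>0.$$
Choose $L$ large and apply Lemma 1 to obtain the second sequence. Reversing $\Gamma$ gives the first. ∎

## 7 The Order of the Spins.

At fair odds, the Bayes capital depends only on the counts, whatever the prior. With a house edge we can ask for a local form of this property. Call a prior *order-free* if the continuations $(i,j)$ and $(j,i)$ of a history with counts $s$ give the same capital whenever the backed set is the same at $s$, $s+e_i$ and $s+e_j$.

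We use Johnson's theorem in the form proved by Zabell (1982). Consider an infinite exchangeable sequence on $K\ge3$ categories in which every finite string has positive probability. Suppose that, for each $k$, the predictive probability of category $k$ depends only on $s_k$ and $s_+$. Then the sequence is either independent or a Dirichlet mixture.

**Theorem 4** *A prior of full support is order-free if and only if it is a Dirichlet law.*

Proof. Let the prior be $\mathcal D_\alpha$, and let $A$ be the common backed set. Divide the cells into blocks, namely $A^c$ and the singletons of $A$. By (2), the return on a cell is a constant depending on its block, times the total of $\alpha+s$ over that block, divided by $\alpha_++s_+$. The product of two successive returns is therefore symmetric in $i$ and $j$.

Conversely, let $\pi$ be order-free with full support. We first show that $d_\pi(s)=o(s_+)$ uniformly. For $\epsilon\in(0,1)$, the $\pi$-mass of
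$$\{q:\ q_l>(1-\epsilon)\bar q_l\text{ for all }l\}$$
is positive and lower semicontinuous in $\bar q$ on the closed simplex. It is therefore bounded below. Taking $\bar q=s/s_+$ gives $d_\pi(s)\le-s_+\ln(1-\epsilon)+O_\epsilon(1)$, as required. By Lemma 2, $\hat p^\pi(s)-s/s_+\to0$ uniformly.

Fix distinct cells $i,j,k$. Consider a wheel with $1/m<p_k<1$ and all other probabilities equal. Since $K>m$, the backed set is $\{k\}$ throughout a neighborhood of this wheel. Choose linearly independent positive integer vectors $v_1,\ldots,v_K$ that are long and point nearly in its direction. Then the backed set is $\{k\}$ at $s$, $s+e_i$ and $s+e_j$ whenever $s=\sum_l n_lv_l$ with integers $n_l\ge1$.

In these states the return on $i$ or $j$ is $m(1-\hat p^\pi_k)/(m-1)$. The order-free property thus gives $\hat p^\pi_k(s+e_i)=\hat p^\pi_k(s+e_j)$. Equivalently,
$$\Psi(s):=\Lambda_\pi(s+e_i+e_k)\Lambda_\pi(s+e_j)-\Lambda_\pi(s+e_j+e_k)\Lambda_\pi(s+e_i)=0.$$

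The function $\Psi$ is bounded and analytic where all coordinates have positive real part, and it is continuous up to the boundary. A bounded analytic function on the right half-plane that vanishes at $1,2,3,\ldots$ is zero, by the Blaschke condition. Apply this to $\Psi(\sum_l\zeta_lv_l)$, one variable at a time. It follows that $\Psi$ vanishes on an open set, and hence identically.

So $\hat p_k^\pi(s)$ never changes when a count is moved between two cells other than $k$. It therefore depends only on $s_k$ and $s_+$. Full support excludes the independent case, and Johnson's theorem finishes the proof. ∎

## 8 An Example and Practical Considerations.

Take American roulette and the break-even wheel $p=(1/36,\,35/1332,\ldots,35/1332)$. Give this wheel any prior weight $\lambda\in(0,1)$, and give the rest to a Dirichlet law. Here $A=\{1\}$, and the forward wobble has four stages.

1. Cell 1 comes up more often while the gambler believes in the atom and bets almost nothing.
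2. The excess frequencies, including an imbalance between two unbacked cells, grow until she rejects the atom.
3. She backs cell 1 while its excess recedes and the unbacked imbalance grows. That imbalance keeps her from returning to the atom.
4. The excess frequencies shrink, she accepts the atom again, and the cycle repeats.

At a break-even wheel, (3) gives $\Phi(p+z)=O(\|z\|^2)$. Along this wobble, therefore, $\Phi(S_n)=O(\ln n)$ and $\ln C_n^\pi=-R_n^\pi+O(\ln n)$. With $\eta=0.1$ the constant in Theorem 2 is $0.05\sqrt{37}\doteq0.304$. A suitable wobble makes her capital fall faster than $\exp(-0.3\sqrt{n\ln n})$ almost surely, and the reversed wobble makes it rise faster than $\exp(0.3\sqrt{n\ln n})$. In both cases the Dirichlet gambler's capital stays between two powers of $n$.

The casino need not watch the spins or the bets, and it need not know $\lambda$ or $\alpha$. It must know $p$. By Theorem 2(a), an atom at the balanced wheel $(1/38,\ldots,1/38)$ leaves the regret logarithmic.

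These statements are asymptotic. For $\eta=0.1$, the time scale $\rho_t/\eta$ of the wobble drops below $t$ only near $t=39{,}000$. We make no claim about the 5000 plays covered by Klotz's tables.

A gambler who suspects a particular wheel has a simple defense. She can put a fraction $\lambda$ of her initial capital into Kelly's strategy for $p$ and the rest into the Dirichlet strategy. Her regret is then at most $R_n^\alpha-\ln(1-\lambda)$. At fair odds this is the Bayes strategy for (6), but with a house edge the two differ.

## 9 Conclusions.

With a house edge, the prior governs the worst-case regret of the Bayes gambler. The regret is at most logarithmic for a Dirichlet prior and for Lipschitz reweightings bounded away from zero. It can be of order $n^{(1-\beta)/2}$ for Hölder reweightings of order $\beta<1$. It is of order $\sqrt{n\ln n}$ once an atom is placed at a favorable or break-even wheel. In that case we have found the sharp constant for gaffs of small chi-square size. For unrestricted sequences, and for the cusp, we have determined the order but not the constant.

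## References

[1] Barron, A.R. and Cover, T.M. (1988) A bound on the financial value of information. *IEEE Transactions on Information Theory* **34**, 1097-1100.

[2] Cover, T.M. and Ordentlich, E. (1996) Universal portfolios with side information. *IEEE Transactions on Information Theory* **42**, 348-363.

[3] Despons, A., Peliti, L. and Lacoste, D. (2022) Adaptive strategy in Kelly's horse races model. arXiv:2201.03387.

[4] Frongillo, R., Luo, H., Mehta, N.A. and Schneider, J. (2026) Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527.

[5] Grünwald, P. and Langford, J. (2007) Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* **66**, 119-149.

[6] Kelly, J.L. (1956) A new interpretation of information rate. *Bell System Technical Journal* **35**, 917-926.

[7] Kleinberg, R., Paes Leme, R., Schneider, J. and Teng, Y. (2023) U-calibration: forecasting for an unknown agent. *Proceedings of the 36th Conference on Learning Theory.*

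[8] Luo, H., Senapati, S. and Sharan, V. (2024) Optimal multiclass U-calibration error and beyond. arXiv:2405.19374.

[9] Sinitsyn, N.A. and Nemenman, I. (2007) The Berry phase and the pump flux in stochastic chemical kinetics. *Europhysics Letters* **77**, 58001.

[10] Klotz, J.H. *A Winning Strategy for Roulette.* University of Wisconsin at Madison.

[11] Zabell, S.L. (1982) W. E. Johnson's "sufficientness" postulate. *Annals of Statistics* **10**, 1091-1099.
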